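# The Minimax Round Complexity of Distributed Regularized Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed training of linear models is often limited by the number of communication rounds. We determine this number, up to logarithmic factors, in the setting of the CoCoA framework: $n$ examples in $d$ dimensions are split arbitrarily into $K$ equal parts, and each machine sends one $d$-dimensional vector per round. For smooth losses with condition number $\kappa$ and at least polylogarithmically many machines, the answer is
$$1+\min\Big\{d,\ \frac nK,\ \frac{n^2}{Kd},\ \Big(\frac\kappa K\Big)^{1/3},\ \Big(\frac{\kappa^2}{Kd}\Big)^{1/5}\Big\}.$$
In high dimension the same formula holds for Lipschitz losses. The lower bound applies to every randomized protocol, whatever its messages contain. It rests on a nearly optimal trade-off for linear systems: in dimension $r$ and with condition number $T\le r$, one needs about $T$ rounds or about $r^2$ bits.

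## 1 Introduction

When training data is spread over a cluster, one exchange of messages can cost as much as a great deal of local work. The CoCoA framework of Jaggi et al. [1] therefore lets each machine compute for as long as it likes and then send a single vector in $\mathbb R^d$. For smooth losses and arbitrary data it needs $\tilde O(K+\kappa)$ rounds. Accelerated gradient descent needs $\tilde O(\sqrt\kappa)$ rounds with the same message size. Neither bound tells us how much communication local computation can replace.

In this paper we answer that question. The minimax number of rounds is $\tilde\Theta(1+\Phi)$, where
$$\Phi:=\min\Big\{d,\ \frac nK,\ \frac{n^2}{Kd},\ \Big(\frac\kappa K\Big)^{1/3},\ \Big(\frac{\kappa^2}{Kd}\Big)^{1/5}\Big\}.\tag{1}$$
Thus $\sqrt\kappa$ is not the right rate for linear predictors, and the optimal rate does not deteriorate with $K$. As $d$ grows, the complexity first rises, then stays flat, and then falls to a polylogarithm.

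The main contribution is the lower bound. The natural way to force $T$ rounds is a chain of $T$ independent random links. In total dimension $r$, such a chain has only $r^2/T$ entries, which are too cheap to transmit to give (1). We need an instance that passes through the *same* matrices $T$ times and stays hard until nearly all of their $r^2$ entries have been sent. We show that a short cycle of random unitary matrices has this property.

**Related Work.** The closest lower bound is that of Arjevani and Shamir [2]. For more than one round, it covers only algorithms whose iterates obey a span condition. Our bound has no such condition, and this matters because the optimal method communicates random sketches. That method combines known ingredients, which are credited in Section 5.

**Paper Outline.** Section 2 fixes the model and Section 3 describes the method. Section 4 states the results, and Section 5 discusses earlier work. All proofs are in the appendix.

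## 2 Setup

As in [1], the goal is to minimize
$$P(w):=\frac\lambda2\|w\|^2+\frac1n\sum_{i=1}^n\ell_i(w^Tx_i),\qquad x_i\in\mathbb R^d,\quad\|x_i\|\le1,$$
to accuracy $\varepsilon\le1/2$. The losses are convex and nonnegative, and $P(0)\le1$. We consider two classes:

* *Smooth:* each $\ell_i$ is $(1/\gamma)$-smooth, and $\kappa:=1/(\lambda\gamma)$.
* *Lipschitz:* each $\ell_i$ is $1$-Lipschitz, and $\kappa:=1/(\lambda\varepsilon)$.

We assume $\kappa\ge2$. The dual objective is
$$D(\alpha):=-\frac\lambda2\|w(\alpha)\|^2-\frac1n\sum_i\ell_i^*(-\alpha_i),\qquad w(\alpha):=\frac1{\lambda n}\sum_i\alpha_ix_i.$$

A *word* consists of $\Lambda:=\lceil\log_2(nd\kappa/\varepsilon)\rceil$ bits, and $\tilde O$ and $\tilde\Theta$ hide powers of $\Lambda$. A one-word label selects $\ell_i$ from a publicly known list of losses. Each of the $K$ machines holds $n/K$ examples, and nothing is assumed about the partition.

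In one *round*, every machine sends $d$ words to a master, which then broadcasts $d$ words. A message may be any measurable function of its sender's data, the messages it has received, and shared randomness. After $R\ge1$ rounds the master outputs $w$. A protocol is correct if, on every input, $P(w)-\min P\le\varepsilon$ with probability at least $2/3$. We write $R^*$ for the least number of rounds of a correct protocol, in the worst case over lists of losses from the class.

## 3 Method Description

We describe the method for smooth losses, rescaled so that $\gamma=1$ and $\lambda=1/\kappa$. Let $X$ have columns $X_i:=\sqrt{\kappa/n}\,x_i$, and put $G:=X^TX$. Then
$$-nD(\alpha)=\tfrac12\alpha^TG\alpha+\sum_i\ell_i^*(-\alpha_i),\qquad \operatorname{tr}G\le\kappa.$$

As in CoCoA, each dual variable stays with its example. CoCoA's subproblems use the diagonal blocks of $G$. Ours use $M:=2(Z^TZ+\theta I)$, where $Z$ is a sketch of $X$. Increasing $\theta$ makes the sketch cheaper to send and the outer loop longer.

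> **Algorithm 1: Sketched dual ascent**
>
> **Input:** $\theta\in[1,\kappa]$. Put $r:=\min\{n,\kappa/\theta\}$ and $p:=\min\{d,\lceil Cr\rceil\}$.
>
> **Initialize:** Draw a shared $p\times d$ matrix $S$ with independent $\mathcal N(0,1/p)$ entries, or take $S=I$ if $p=d$. Let $Z_i$ be $SX_i$ rounded to $O(\Lambda)$ bits per entry. Draw a shared list $\mathcal I$ of $\Theta(\Lambda^2\kappa/\theta)$ independent uniform indices. For each distinct $i\in\mathcal I$, send $Z_i$ and the label to the master. Set $\alpha^{(0)}=\beta^{(0)}=0$.
>
> **for** $t=1,\dots,N$, where $N=\Theta(\Lambda\sqrt\theta)$:
> 1. Sum and broadcast $X\beta^{(t-1)}$ and $Z\beta^{(t-1)}$.
> 2. Each machine computes its coordinates of $c^{(t)}:=\mathrm{round}_t\big((M-G-I)\beta^{(t-1)}\big)$.
> 3. $\alpha^{(t)}\leftarrow\text{SketchedStep}(c^{(t)})$.
> 4. $\beta^{(t)}\leftarrow\alpha^{(t)}+\frac{2\sqrt\theta-1}{2\sqrt\theta+1}(\alpha^{(t)}-\alpha^{(t-1)})$.
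>
> **Output:** $w(\alpha^{(N)})$.

> **Procedure A: SketchedStep$(c)$**
>
> Let $\psi_i(a):=\ell_i^*(-a)+(\theta-\frac12)a^2-c_ia$ and $f(v):=\|v\|^2+\sum_i\psi_i^*(-2Z_i^Tv)$.
> 1. For $i\in\mathcal I$, send $c_i$ to the master.
> 2. Starting at $v=0$, the master runs $\Theta(\Lambda)$ epochs of SVRG [3] on $f$. It reads its random indices from the start of $\mathcal I$. The machines supply one full gradient per epoch.
> 3. The master broadcasts $v$, and the machines set $\alpha_i:=(\psi_i^*)'(-2Z_i^Tv)$.

The sketched examples are uploaded once and reused in every call.

**Notation.** The map $\mathrm{round}_t$ rounds each coordinate down to a grid of mesh $\zeta=2^{-\Theta(\Lambda)}$, with a fresh shared uniform shift for each $t$. The letter $C$ denotes large absolute constants, and $\log$ is the natural logarithm. Matrix norms are operator norms unless marked $F$ for Frobenius. We write $P_E$ for the orthogonal projection onto a subspace $E$.

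## 4 Complexity Analysis

Algorithm 1 attains the last four terms of (1), and a cutting-plane method attains the first.

**Proposition 1.** *For both classes of losses and all values of the parameters, $R^*=\tilde O(1+\Phi)$.*

Our main theorem says that no protocol does better.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds whenever $\min\{K,1/\varepsilon\}\ge C\Lambda^2$.*

*(a) For smooth losses, $R^*=\tilde\Theta(1+\Phi)$.*

*(b) For Lipschitz losses, $R^*=\tilde\Theta(1+\Phi)$ provided that $K\Phi\le d$. This includes all cases with $d\ge n$ or $d^3\ge K^2\kappa$.*

*The lower bounds hold even if the master's messages have unlimited length.*

For smooth losses with $n\ge\kappa\ge K$, there are four regimes.

| Dimension | Rounds, up to logarithmic factors |
|---|---|
| $d\le(\kappa/K)^{1/3}$ | $d$ |
| $(\kappa/K)^{1/3}\le d\le(K^2\kappa)^{1/3}$ | $(\kappa/K)^{1/3}$ |
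| $(K^2\kappa)^{1/3}\le d\le\kappa^2/K$ | $(\kappa^2/(Kd))^{1/5}$ |
| $d\ge\kappa^2/K$ | $1$ |

The lower bound comes from a statement about linear systems. In a *blackboard protocol*, all players write simultaneously in each round, using messages of prescribed lengths. The output is a function of the board and the shared randomness.

**Theorem 3 (Rounds versus bits).** *There are absolute constants $C_0,r_0$ with the following property. Let $r\ge r_0$, $L\ge C_0\log^2r$ and $1\le R\le T\le r/\log^5r$, and fix a unit vector $b\in\mathbb C^r$. Give $2L$ players independent Haar matrices $U_1,\dots,U_{2L}\in\mathrm U(r)$, and put*
$$W:=U_{2L}\cdots U_1,\qquad\rho:=1-1/T,\qquad u:=(I-\rho W)^{-1}b.$$
*Let $z\in\mathbb C^r$ be the output of a blackboard protocol with $R$ rounds and at most $r^2/\log^5r$ bits in total. Then, with probability at least $0.9$,*
$$\frac T4\le\|u\|^2\le2T\qquad\text{and}\qquad|z^*u|^2\le(\log^5r)\Big(R+\frac{T^2}r\Big)\|z\|^2.$$

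If $R\ll T\ll r$ by polylogarithmic factors, the output is therefore almost orthogonal to the solution. For $L=O(\log^2 r)$, both thresholds are optimal up to such factors. Summing the Neumann series takes about $T$ rounds, and sending the matrices takes about $r^2$ bits.

The exponent $1/5$ arises as follows. Written with unit-norm examples, this system has $\kappa\approx rT^2$. It is hard as long as $TKd\lesssim r^2$. Eliminating $r$ gives $T^5\approx\kappa^2/(Kd)$.

The proof of Theorem 3 turns arbitrary messages into exact knowledge on a small subspace and almost no knowledge elsewhere. The next lemma makes this possible. For a law $\mu$ on $\mathrm U(m)$ and a subspace $F\subseteq\mathbb C^m$, let $\mathrm{KL}_F(\mu)$ be the relative entropy of the law of the restriction $Q|_F$ under $\mu$ with respect to its law under Haar measure.

**Lemma 4.** *Let $m\ge2$, and suppose that $\mathrm{KL}_F(\mu)\le\delta m\dim F$ for every subspace $F$. Let $\pi(Q):=Q^{\otimes a}\otimes\bar Q^{\otimes a'}$ with $t:=a+a'\ge1$. Then*
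$$\|\mathbf E_\mu\pi-\mathbf E_{\rm Haar}\pi\|\le10\,t\sqrt\delta\,\log_2(2m).$$

**Note.** The hard instances in Theorem 2 use the Huber loss and the absolute loss. If in addition $\varepsilon\le1/\kappa$, part (a) already holds for ridge regression.

## 5 Related Work

**Distributed Primal-Dual and Gradient Methods.** CoCoA [1] and CoCoA+ [4] allow arbitrary partitions and have worst-case guarantees linear in $\kappa$. DANE [5] and distributed SVRG [6] can use fewer than $\sqrt\kappa$ rounds, but they need statistically similar or randomly allocated data. For quadratics with bounded Hessian trace, about $\kappa^{1/3}$ gradients suffice [7].

**Sketching and Sample Reuse.** Replacing the Gram matrix in the dual by a sketch is the idea of dual random projection [8, 9]. Running SVRG at one node while the others supply full gradients is from [6]. Reusing a sample across subproblems is studied in [10]. We justify the reuse by the random rounding device of Saks and Zhou [11].

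**Lower Bounds.** Besides the span-based bounds of [2], there are bounds on total communication for regression and convex optimization [12, 13, 14]. Among these, Dagan, Kur and Shamir [12] obtain quadratic bounds from nearly singular random systems. There are also sharp bounds for algorithms that access a matrix only through matrix-vector products [15, 16, 17]. These results do not give Theorem 3, which bounds the rounds of arbitrary protocols that may use far more bits than an iterative solver needs.

**Techniques.** Revealing the parts of an input about which too much is known is the density-restoration idea of [18], used for pointer chasing in [19]. We apply it to subspaces instead of coordinates. Tensor product expanders, and the fact that their products are approximate designs, are from [20, 21]. The proof of Lemma 4 follows Marton's chain-rule method [22] and uses the concentration inequality of [23]. The new steps are the entropy criterion in Lemma 4 and the resolvent martingale of Appendix B.

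## 6 Conclusion

We have determined how many rounds are needed to train a regularized linear model when each machine sends one vector per round. The result concerns worst-case exponents, and its logarithmic factors are large.

Two cases remain open. Our lower bound needs $\Omega(\Lambda^2)$ machines, so it does not cover constant $K$. For Lipschitz losses with $K\Phi>d$, we do not know whether Proposition 1 is tight.

## A Proof of Theorem 2 – Main Theorem

The upper bounds are Proposition 1. For the lower bounds, let $L:=\lceil C_1\Lambda^2\rceil$, where $C_1\ge\max\{C_0,r_0\}$ is a large constant. Choose $C$ so that $K\ge2L$ and $\varepsilon\le1/L$. Put $T:=\Phi/L^8$, and suppose that a correct protocol has $1\le R\le T/L^4$ rounds. We derive a contradiction, which proves $R^*>\Phi/L^{12}$.

**Parameters.** Let
$$h:=\min\Big\{\Big\lfloor\frac K{2L}\Big\rfloor,\Big\lfloor\frac d{L^3T}\Big\rfloor\Big\}\ge1,\qquad r:=\big\lceil\sqrt{hdT}\,\big\rceil.$$
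We claim that
$$4Lr\le d,\qquad L^4T\le r,\qquad2r\le\frac{hn}K,\qquad4L^4rT^2\le\frac{h\kappa}K.\tag{2}$$
The first inequality follows from $r\le2d/L^{3/2}$, and the second from $d\ge L^8T$. Since $r^2\le4hdT$, the last two follow from
$$16dTK^2\le hn^2,\qquad 64L^8dT^5K^2\le h\kappa^2.$$
At least one of two cases applies.

* If $h\ge K/(4L)$, it suffices that $64LT\le n^2/(Kd)$ and $256L^9T^5\le\kappa^2/(Kd)$.
* If $h\ge d/(2L^3T)$, it suffices that $32L^3T^2\le(n/K)^2$ and $128L^{11}T^6\le(\kappa/K)^2$.

All four conditions hold because $L^8T$ is at most each term of (1). Note also that $\log r\le\Lambda$, so $r,L,T,R$ satisfy the hypotheses of Theorem 3.

**The instance.** Take $U_k,W,\rho,u$ as in Theorem 3. Let $b$ have $\lceil r/T\rceil$ equal positive entries and all other entries zero. Then $\|b\|_\infty\le\sqrt{T/r}$ and $\|b\|_1\le\sqrt{2r/T}$.

Read the first $4Lr$ coordinates of $w$ as vectors $z_0,\dots,z_{2L-1}\in\mathbb C^r$. With $\beta:=\sqrt{\varepsilon/(2\lambda LT)}$, define the residuals
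$$e_k:=z_k-U_kz_{k-1}\quad(1\le k<2L),\qquad e_{2L}:=z_0-\rho U_{2L}z_{2L-1}-\beta b.$$
The real and imaginary parts of the entries of $e_k/\sqrt2$ are $2r$ affine functions $x^Tw-y$ with $\|x\|\le1$. The offset $y$ takes only two values overall.

Assign $h$ machines to player $k$, and store on them $q:=\lfloor hn/(2rK)\rfloor\ge1$ copies of each of these examples. Fill all remaining places with $x=0$, $y=0$. The fraction of nonzero examples is
$$f:=4Lrq/n\ge Lh/K.$$
In case (b), $K\Phi\le d$ gives $h=\lfloor K/(2L)\rfloor$, and hence $f\ge1/4$.

Define $\nu>0$ by $(f\nu)^2=\lambda\varepsilon L^5rT^2$. By (2), $L^5rT^2\le f\kappa/4$. This gives $f\gamma\nu^2\le\varepsilon$ in case (a) and $\nu\le1$ in case (b).

Each example has loss $\phi(x^Tw-y)$. In case (b), $\phi(t)=\nu|t|$. In case (a), $\phi$ is the $(1/\gamma)$-smooth Huber function with slope $\nu$, which satisfies $\nu|t|-\gamma\nu^2/2\le\phi(t)\le\nu|t|$.

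Let $\|e\|_1$ be the sum of the absolute values of the real and imaginary parts of the entries of $e$. Put $\omega:=\nu q/(\sqrt2n)$. Then in both cases
$$\omega\sum_k\|e_k\|_1-\varepsilon\ \le\ P(w)-\frac\lambda2\|w\|^2\ \le\ \omega\sum_k\|e_k\|_1,\qquad\omega\beta=\frac{\varepsilon L}8\sqrt{\frac Tr}.\tag{3}$$
In particular, $P(0)\le\omega\beta\|b\|_1\le\varepsilon L\le1$, so the instance is admissible.

**Applying Theorem 3.** Let each player write its machines' messages on the board. Every player can then simulate the master and the unassigned machines. The number of bits written is at most
$$2Lh\cdot d\Lambda\cdot R\le2\Lambda r^2/L^3\le r^2/\log^5r.$$
Hence, with probability at least $0.9$, the block $z_0$ of the output satisfies
$$T/4\le\|u\|^2\le2T,\qquad|u^*z_0|^2\le2TL^{-3/2}\|z_0\|^2.\tag{4}$$

**Test vectors.** Let $\xi_{2L}:=(I-\rho W^*)^{-1}u$, and let $\xi_k:=\rho(U_{2L}\cdots U_{k+1})^*\xi_{2L}$ for $1\le k<2L$. These vectors have norm at most $T\|u\|$, and $\xi_{2L}^*b=\|u\|^2$. Telescoping gives
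$$\sum_k\xi_k^*e_k=\xi_{2L}^*\big((I-\rho W)z_0-\beta b\big)=u^*z_0-\beta\|u\|^2.\tag{5}$$

For $k<2L$ and a fixed unitary $G$, the substitution $(U_k,U_{k+1})\mapsto(GU_k,U_{k+1}G^*)$ preserves the joint law and sends $\xi_k$ to $G\xi_k$. So the direction of $\xi_k$ is uniform. Similarly, the substitution $(U_1,U_{2L})\mapsto(U_1G^*,GU_{2L})$ with $Gb=b$ shows that the component of $\xi_{2L}$ in $b^\perp$ has uniform direction there.

A given coordinate of any of these directions exceeds $(\log r)/\sqrt r$ in modulus with probability at most $e^{-(\log^2r)/2}$. There are $2Lr\le r^2$ coordinates in all. Thus, with probability at least $0.89$, we have both (4) and
$$\max_k\|\xi_k\|_\infty\le\|u\|^2\|b\|_\infty+T\|u\|\frac{\log r}{\sqrt r}\le\frac{2T^{3/2}\log r}{\sqrt r}.\tag{6}$$

**The contradiction.** With positive probability, (4) and (6) hold and the protocol succeeds. The point with $z_0=\beta u$, zero residuals and zero unused coordinates has objective $\lambda L\beta^2\|u\|^2\le\varepsilon$. So the output has $P(w)\le2\varepsilon$. Nonnegativity of the losses and (3) give
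$$\|z_0\|^2\le\frac{4\varepsilon}\lambda=8LT\beta^2,\qquad\sum_k\|e_k\|_1\le\frac{3\varepsilon}\omega=\frac{24\beta}L\sqrt{\frac rT}.$$
By (5) and (6),
$$|u^*z_0|\ge\frac{\beta T}4-\frac{48\beta T\log r}L\ge\frac{\beta T}8.$$
Therefore $|u^*z_0|^2/\|z_0\|^2\ge T/(512L)$. This contradicts (4) for large $C_1$. ∎

For the note after Lemma 4, take $\phi(t)=t^2/(2\gamma)$. The lower estimate in (3) still holds, zero residuals still have zero loss, and $P(0)=q\beta^2/(4\gamma n)\le\varepsilon\kappa$.

## B Proof of Theorem 3 – Rounds versus Bits

By conditioning on its randomness, we may assume that the protocol is deterministic. Throughout, $o(1)$ refers to $r\to\infty$, uniformly in the other parameters. Put
$$\eta:=10^{-5},\qquad s:=\lceil50\log r\rceil,\qquad\delta:=\frac1{3200\,s^2\log_2^2(2r)}.$$

Haar measure on $\mathrm U(m)$ satisfies a log-Sobolev inequality with constant $6/m$ in the Frobenius metric [23, Theorem 15]. By Herbst's argument, every real $\ell$-Lipschitz function $f$ satisfies
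$$\log\mathbf E\,e^{x(f-\mathbf Ef)}\le3x^2\ell^2/m\qquad(x\in\mathbb R).\tag{7}$$
In particular, $\operatorname{Var}f\le6\ell^2/m$ and $\Pr(f-\mathbf Ef>y)\le e^{-my^2/(12\ell^2)}$ for $y>0$.

### B.1 Revealing Subspaces

Divide the players into two groups, with products $A:=U_L\cdots U_1$ and $B:=U_{2L}\cdots U_{L+1}$. Then $W=BA$.

We introduce an observer who sees the messages and also some exact values of the matrices. The protocol itself is unchanged. Each observation is a function of a single $U_k$ and of the earlier observations. Consequently, the $U_k$ stay conditionally independent, and an observation about one player does not alter the conditional laws of the others.

For the first group, the observer maintains subspaces $S_0,\dots,S_L$ of a common dimension $r-m$, initially zero. They satisfy $U_kS_{k-1}=S_k$, and $U_k$ is known on $S_{k-1}$. Choose isometries $J_k:\mathbb C^m\to S_k^\perp$, and put $Q_k:=J_k^*U_kJ_{k-1}\in\mathrm U(m)$. Then
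$$A=A^\circ+J_LQJ_0^*,\qquad A^\circ:=AP_{S_0},\qquad Q:=Q_L\cdots Q_1,\tag{8}$$
and $A^\circ$ is known. The second group has its own subspaces and a known part $B^\circ$, defined in the same way.

To *trace* a subspace $F\subseteq S_{k-1}^\perp$, the observer looks at $U_k$ on $F$, then at $U_{k+1}$ on $U_kF$, and so on to the end of the group. It then looks at $U_{k-1}^*$ on $F$, and so on back to the start of the group. This adds $\dim F$ dimensions to each $S_j$ and does not involve the other group.

A *violation* consists of a player $k$ and a nonzero subspace $F\subseteq\mathbb C^m$ such that the conditional law of $Q_k$ has $\mathrm{KL}_F>\delta r\dim F$. To *repair* a group, the observer traces $J_{k-1}F$ for some violation, and repeats until none is left. This terminates because $m$ decreases. Since $\mathrm{KL}_F$ is lower semicontinuous in $F$, violations can be chosen measurably from a fixed countable dense family.

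Let $N_0:=\lceil2T\log r\rceil$. There are $N:=2R+2N_0\le r$ *phases*, alternating between the two groups.

* In phases $2i-1$ and $2i$, for $i\le R$, the observer reads the round-$i$ messages of the first and the second group, respectively.
* The remaining phases form pairs indexed by $j=0,\dots,N_0-1$. The observer traces the component of $W^jb$ orthogonal to $S_0$ in the first group. In the next phase it does the same for $AW^jb$ in the second group. By induction, these vectors are known when they are needed.

Each phase ends with a repair of the group concerned. Let $\mathcal F_t$ be the $\sigma$-field generated by the observations up to the end of phase $t$. Call time $t$ *regular* if the known subspaces of both groups have dimension at most $\eta r$. If a time is regular, so are all earlier times.

**Lemma 5.** *Time $N$ is regular with probability $1-o(1)$. At a regular time $t$, for either group, every monomial of degree at most $2s$ in the entries of $Q$ and $\bar Q$ has $\mathcal F_t$-conditional mean within $2^{-L}$ of its Haar mean.*

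*Proof.* Let $\mathcal D_k\ge0$ be the relative entropy of the conditional law of $U_k$ with respect to the uniform law on the unitary matrices that agree with its known restriction. Initially $\mathcal D_k=0$.

A message from player $k$ raises $\mathcal D_k$, in expectation, by at most its length. By the chain rule, observing $U_k$ or $U_k^*$ on a further subspace lowers $\mathcal D_k$, in expectation, by the relative entropy of that observation. Tracing a violation therefore lowers $\sum_k\mathcal D_k$ by at least $\delta r\dim F$ in expectation, and the other traces do not raise it.

The expected total dimension added by repairs is thus at most
$$\frac{r^2/\log^5r}{\delta r}=O\Big(\frac r{\log r}\Big).$$
The other traces add at most $N_0=o(r)$ dimensions per group. Markov's inequality proves the first claim.

At a regular time, $m\ge r/2$ and there are no violations. Lemma 4, applied with $2\delta$, gives $\|\mathbf E[\pi(Q_k)\mid\mathcal F_t]-\Pi_\pi\|\le1/2$ for degrees up to $2s$, where $\Pi_\pi:=\mathbf E_{\rm Haar}\pi$. Since $\pi(G)\Pi_\pi=\Pi_\pi\pi(G)=\Pi_\pi$ for every unitary $G$, conditional independence gives
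$$\mathbf E[\pi(Q)\mid\mathcal F_t]-\Pi_\pi=\prod_{k=L}^1\big(\mathbf E[\pi(Q_k)\mid\mathcal F_t]-\Pi_\pi\big).$$
This matrix has norm at most $2^{-L}$, and the monomials are the entries of $\pi(Q)$. ∎

Every polynomial to which we apply Lemma 5 has coefficients whose absolute values sum to $r^{O(s)}$. For large $C_0$, its conditional mean is therefore within $4^{-s}r^{-20}$ of its Haar mean.

### B.2 The Known Resolvent Is Almost a Martingale

Using the known parts at time $t$, define
$$\Gamma_t:=(I-\rho B^\circ A^\circ)^{-1},\qquad H_t:=\Gamma_t+\Gamma_t^*-I.$$
Then $\Gamma_0=I$, $\|\Gamma_t\|\le T$ and $H_t\preceq2TI$. Put $V:=25s^3/r$.

**Lemma 6.** *There are bounded $\mathcal F_t$-measurable matrices $\Delta_t$ with $\mathbf E[\Delta_t\mid\mathcal F_{t-1}]=0$ such that:*

*(a) For all $\mathcal F_{t-1}$-measurable vectors $a$ and $c$,*
$$\mathbf E\big[|a^*\Delta_tc|^2\mid\mathcal F_{t-1}\big]\le V\,(a^*H_{t-1}a)(c^*H_{t-1}c).$$

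*(b) The probability that time $t$ is regular and $\|\Gamma_t-\Gamma_{t-1}-\Delta_t\|>r^{-7}$ is at most $r^{-3}$.*

*Proof.* All quantities without a time index refer to time $t-1$, and $J_0,J_L,Q$ refer to the group active in phase $t$. With $M:=\rho B^\circ A^\circ$, direct multiplication gives
$$H=\Gamma(I-MM^*)\Gamma^*=\Gamma^*(I-M^*M)\Gamma\succeq0.\tag{9}$$
If time $t-1$ is not regular, set $\Delta_t:=0$. Assume from now on that it is regular.

*Step 1: the effect of a phase.* For the first group, put $X:=\rho B^\circ J_L$ and $Y:=J_0^*$. For the second, put $X:=\rho J_L$ and $Y:=J_0^*A^\circ$. By (8), the phase replaces $M$ by
$$M+XZY,\qquad Z:=Q\Pi,$$
where $\Pi$ is the orthogonal projection of $\mathbb C^m$ onto the newly known subspace. The matrix $Z$ is $\mathcal F_t$-measurable. The projection $\Pi$ may depend on $Q$ in an arbitrary way.

The block matrix $\begin{pmatrix}A^\circ&J_L\\J_0^*&0\end{pmatrix}$ of the first group is unitary, and so is its analogue for the second group. Multiplying by block-diagonal contractions shows that $\begin{pmatrix}M&X\\Y&0\end{pmatrix}$ is a contraction. Hence $XX^*\preceq I-MM^*$ and $Y^*Y\preceq I-M^*M$. With (9), this gives
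$$\|X^*\Gamma^*a\|^2\le a^*Ha,\qquad\|Y\Gamma c\|^2\le c^*Hc.\tag{10}$$

Let $\Sigma:=Y\Gamma X$. The block contraction maps $(\Gamma Xv,v)$ to $(\Gamma Xv,\Sigma v)$, so $\|\Sigma\|\le1$. Moreover, $\Sigma$ contains the known part of the *other* group as a factor, so its rank is at most $\eta r$. Write $\Sigma=P_F\Sigma P_E$ with $\dim E,\dim F\le\eta r$.

Whenever the series converges, the resolvent identity reads
$$\Gamma_t=\Gamma+\Gamma X\Big(\sum_{j\ge0}Z(\Sigma Z)^j\Big)Y\Gamma.\tag{11}$$
Define
$$g(Z):=\sum_{j<s}Z(\Sigma Z)^j,\qquad\Delta_t:=\Gamma X\big(\mathbf E[g(Q)\mid\mathcal F_t]-\mathbf E[g(Q)\mid\mathcal F_{t-1}]\big)Y\Gamma.$$

*Step 2: the variance.* Let $p,q$ be unit vectors. Haar measure is invariant under $Q\mapsto e^{i\vartheta}Q$. Under Haar measure, the functions $p^*Q(\Sigma Q)^jq$ therefore have mean zero and are mutually orthogonal. The $j$-th function is $(j+1)$-Lipschitz. Applying (7) to real and imaginary parts gives
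$$\mathbf E_{\rm Haar}|p^*g(Q)q|^2\le\sum_{j<s}\frac{12(j+1)^2}m\le\frac{24s^3}r.$$
By Lemma 5, the same moment conditioned on $\mathcal F_{t-1}$ is at most $V$. Conditional expectation and centering do not increase second moments, so (10) yields (a).

*Step 3: truncating the series.* First let $Q$ be Haar. The unit spheres of $E$ and $F$ have $\frac14$-nets of size at most $9^{2\eta r}$ each. The norm $\|P_EQP_F\|$ is at most twice the maximum of $\operatorname{Re}e^*Qf$ over these nets. By (7),
$$\Pr{}_{\rm Haar}\big(\|P_EQP_F\|>\tfrac14\big)\le9^{4\eta r}e^{-m/768}\le e^{-r/2000}.$$
For the actual conditional law, apply Markov's inequality and Lemma 5 to $\operatorname{tr}(P_FQ^*P_EQP_F)^s$. This gives
$$\Pr\big(\|P_EQP_F\|>\tfrac12\mid\mathcal F_{t-1}\big)\le4^sr\big(16^{-s}+e^{-r/2000}\big)+r^{-20}\le r^{-3}.$$

Suppose that $\|P_EQP_F\|\le1/2$. Every orthogonal projection $\Pi$ is the average of $I$ and the unitary matrix $2\Pi-I$. So, however $\Pi$ was chosen,
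$$\|P_EZP_F\|\le\tfrac12\cdot\tfrac12+\tfrac12=\tfrac34.$$
It follows that $\|Z(\Sigma Z)^j\|\le(3/4)^{j-1}$. The series in (11) converges and differs from $g(Z)$ by at most $4(3/4)^{s-1}\le r^{-10}$.

*Step 4: the conditional means.* The Haar mean of $g$ is zero, so $\|\mathbf E[g(Q)\mid\mathcal F_{t-1}]\|\le r^{-10}$.

Suppose that time $t$ is regular, and let $Q'$ be the matrix in (8) at that time. Then $Q=Z+C'Q'C''$ with $\mathcal F_t$-measurable contractions $C',C''$. Hence $g(Q)-g(Z)$ is a polynomial in the entries of $Q'$, with no conjugated entries and no constant term. Its Haar mean is zero, and Lemma 5 gives
$$\|\mathbf E[g(Q)\mid\mathcal F_t]-g(Z)\|\le r^{-10}.$$
Inserting the three error bounds into (11), we obtain $\|\Gamma_t-\Gamma_{t-1}-\Delta_t\|\le3T^2r^{-10}\le r^{-7}$. This proves (b). ∎

### B.3 Completing the Proof

Let $\Delta_t':=\Delta_t$ if $b^*H_{t-1}b\le2$ and $\operatorname{tr}H_{t-1}\le2r$, and let $\Delta_t':=0$ otherwise. Consider the martingale $\Xi_t:=I+\sum_{j\le t}\Delta_j'$.

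By Lemma 6(a), the increments of $b^*\Xi_tb$ have second moment at most $4V$. The same holds for $\frac1r\operatorname{tr}\Xi_t$, by the conditional $L^2$ triangle inequality over the diagonal entries. Now
$$NV=O(T\log^4r/r)=o(1).$$
By Doob's inequality, with probability $1-o(1)$ both scalar martingales stay within $1/8$ of $1$ up to time $N$.

Intersect this event with the events that time $N$ is regular and that no exception in Lemma 6(b) occurs. The intersection has probability $1-o(1)$. On it, induction on $t$ gives $\Delta_t'=\Delta_t$ and $\|\Gamma_t-\Xi_t\|\le tr^{-7}$. Indeed, the latter bound at time $t-1$ implies both conditions on $H_{t-1}$.

At time $N$ we have $(B^\circ A^\circ)^jb=W^jb$ for all $j\le N_0$. Comparing Neumann series gives $\|\Gamma_Nb-u\|\le2T\rho^{N_0}\le2/r$. Hence
$$\|u-\Xi_Nb\|\le3/r.\tag{12}$$

In particular, $|b^*u-1|\le1/4$. Taking norms in $u-b=\rho Wu$ gives
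$$(1-\rho^2)\|u\|^2=2\operatorname{Re}b^*u-1\in[\tfrac12,\tfrac32].$$
Since $1/T\le1-\rho^2\le2/T$, the first assertion of the theorem follows.

For the second assertion, normalize $z$ so that $\|z\|\le1$. It is $\mathcal F_{2R}$-measurable. Apply Lemma 6(a) with $c=b$. In the first $2R$ phases, sum over $a$ in an orthonormal basis. In the later phases, take $a=z$. Orthogonality of martingale increments gives
$$\mathbf E\|(\Xi_{2R}-I)b\|^2\le2R\cdot V\cdot2r\cdot2=O(R\log^3r),$$
$$\mathbf E|z^*(\Xi_N-\Xi_{2R})b|^2\le2N_0\cdot V\cdot2T\cdot2=O\big((T^2/r)\log^4r\big).$$
By (12),
$$|z^*u|\le2+\|(\Xi_{2R}-I)b\|+|z^*(\Xi_N-\Xi_{2R})b|.$$
Markov's inequality now gives $|z^*u|^2\le(\log^5r)(R+T^2/r)$ with probability $1-o(1)$. ∎

## C Proof of Lemma 4 – Small Entropy on Subspaces Implies Expansion

Fix unit tensors $\xi,\xi'$, and let $f(Q):=\operatorname{Re}\langle\xi',\pi(Q)\xi\rangle$. It suffices to bound $\mathbf E_\mu f-\mathbf E_{\rm Haar}f$ from above.

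Let $\sigma_j$ be the reduced density matrix of $\xi$ on the $j$-th tensor factor, conjugated entrywise if that factor carries $\bar Q$. Their average $\sigma$ is positive semidefinite with trace one. Changing one factor at a time and applying Cauchy–Schwarz gives
$$|f(Q)-f(Q')|\le\sum_{j=1}^t\|(Q-Q')\sigma_j^{1/2}\|_F\le t\,\|(Q-Q')\sigma^{1/2}\|_F.$$
Let $F_i$ be the span of the top $i$ eigenvectors of $\sigma$. The remaining eigenvalues are at most $1/(i+1)$. Therefore
$$|f(Q)-f(Q')|\le\frac t{\sqrt{i+1}}\|Q-Q'\|_F\qquad\text{whenever }Q=Q'\text{ on }F_i.\tag{13}$$

Let $i_0<\dots<i_{J-1}$ be the numbers $0,1,3,7,\dots$ that do not exceed $m/2$, and let $i_J:=m$. Then $i_{j+1}\le4(i_j+1)$ and $J\le\log_2(2m)$.

Define $f_j(Q):=\mathbf E_Gf(QG)$, where $G$ is Haar in the subgroup that fixes $F_{i_j}$ pointwise. The function $f_j$ depends only on the restriction of $Q$ to $F_{i_j}$. Also $f_0=\mathbf E_{\rm Haar}f$ and $f_J=f$.

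Condition on the restriction of $Q$ to $F_{i_j}$. The matrices with this restriction form an isometric copy of $\mathrm U(m-i_j)$. On this copy, $f_{j+1}$ has Haar mean $f_j$, and it has the Lipschitz constant in (13).

Let $\mathcal D$ be the relative entropy of the conditional law of $Q|_{F_{i_{j+1}}}$ under $\mu$ with respect to its conditional law under Haar measure. By (7) and the Donsker–Varadhan inequality, the conditional $\mu$-mean of $f_{j+1}-f_j$ is at most
$$\frac t{\sqrt{i_j+1}}\sqrt{\frac{12\,\mathcal D}{m-i_j}}.$$
The chain rule and the hypothesis give $\mathbf E_\mu\mathcal D\le\delta m\,i_{j+1}$. Since $m-i_j\ge m/2$, Jensen's inequality yields
$$\mathbf E_\mu[f_{j+1}-f_j]\le t\sqrt{96\,\delta}.$$
Summing over $j<J$ proves the lemma. ∎

## D Proof of Proposition 1 – Convergence of the Method

The Moreau envelope with parameter $\varepsilon$ of a nonnegative $1$-Lipschitz loss is nonnegative and $(1/\varepsilon)$-smooth. It lies below the loss by at most $\varepsilon/2$. It therefore suffices to treat smooth losses, and by rescaling we take $\gamma=1$. Then $P$ is $2$-smooth.

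We call an error *small* if it is at most $2^{-C\Lambda}$, for a constant $C$ that we may choose as large as needed. A number of magnitude $2^{O(\Lambda)}$ can be sent with small error in $O(1)$ words.

**The case $\Phi=d$.** The master runs the center-of-gravity method, starting from the ball of radius $\sqrt{2\kappa}+1$. This ball contains the ball of radius $\sqrt\varepsilon/2$ around the minimizer, all of whose points are $\varepsilon/4$-optimal.

In $O(1)$ rounds, the master learns $P$ and $\nabla P$ at the current centroid with small error. It then cuts through the centroid using the approximate gradient. Each cut retains at most a fraction $1-1/e$ of the volume [26]. So within $O(d\Lambda)$ steps, an $\varepsilon/4$-optimal point is cut off or the approximate gradient vanishes. By convexity, the centroid at that step is $\varepsilon/2$-optimal. The master outputs the centroid with the least reported value.

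In all other cases, we run Algorithm 1 with $\theta:=\bar\Phi^2$, where $\bar\Phi:=\max\{1,\Phi\}$. Note that $\theta\le\kappa^{2/3}$.

**The sketch.** For $p$ independent centered Gaussian vectors whose covariance has norm at most $1$ and trace at most $r$, the sample covariance has expected error $O(\sqrt{r/p}+r/p)$ in operator norm [24].

The matrix $Y:=X(G+\theta I)^{-1/2}$ satisfies $\|Y\|\le1$ and $\|Y\|_F^2\le r$. Hence $\|Y^T(S^TS-I)Y\|\le1/4$ with probability at least $0.99$. We also apply a chi-squared tail bound to each column, and note that the rounding of $Z$ is small. With probability at least $0.98$,
$$G+I\preceq M\preceq4\theta(G+I),\qquad\max_i\|Z_i\|^2=O(\Lambda\kappa/n).\tag{14}$$
Fix such a sketch.

**The reference sequence.** Write $F:=-nD=g+h$, where $g(\alpha):=\frac12\alpha^T(G+I)\alpha$. The function $h$ is closed and convex because each $\ell_i^*$ is $1$-strongly convex. By duality and nonnegativity of the losses, $F(0)-\min F\le nP(0)\le n$. By (14), in the norm defined by $M$, the function $g$ is $1$-smooth and $\mu$-strongly convex with $\mu:=1/(4\theta)$.

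The *reference sequence* is Algorithm 1 with exact sums in step 1, and with step 3 replaced by the exact minimizer of
$$\tfrac12\alpha^TM\alpha-c^T\alpha+h(\alpha)=\|Z\alpha\|^2+\sum_i\psi_i(\alpha_i).\tag{15}$$
It keeps the rounding in step 2, and it does not depend on $\mathcal I$. It is the accelerated proximal gradient method in the $M$-norm, with exact proximal steps and gradient errors of dual norm at most $\sqrt n\,\zeta$. For that method, [25, Proposition 4] gives
$$\sqrt{F(\alpha^{(t)})-\min F}\ \le\ (1-\sqrt\mu)^{t/2}\sqrt{2n}+t\sqrt{2/\mu}\,\sqrt n\,\zeta.$$

Since $F$ is $1$-strongly convex, suitable constants in $N$ and $\zeta$ make $\|\alpha^{(N)}-\alpha^*\|$ small. All iterates have norm $2^{O(\Lambda)}$. This accuracy suffices, because $P(w(\alpha))-\min P\le\kappa^2\|\alpha-\alpha^*\|^2$. Now fix $\zeta$. All further errors are taken to be small relative to $\zeta$.

**One call of Procedure A.** Let $c$ be one of the reference vectors $c^{(t)}$. Minimizing $f$ is the Fenchel dual of (15), and the two solutions satisfy
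$$v=Z\alpha,\qquad\alpha_i=(\psi_i^*)'(-2Z_i^Tv).$$
Each $\psi_i$ is $2\theta$-strongly convex. By (14), $f$ is a $2$-strongly convex average of $n$ convex functions, each with smoothness $L_f=O(\Lambda\kappa/\theta)$. For such a function, one SVRG epoch with a suitable step size and $O(L_f)$ independent uniform indices divides the expected suboptimality by $16$ [3, Theorem 1].

An epoch whose full gradient has error $e$ is an exact epoch for $f(v)+e^Tv$. By strong convexity, the suboptimality for either of these two functions is at most twice that for the other, plus $\|e\|^2$. By smoothness, rounding the resulting point by $e'$ at most doubles its suboptimality and adds $L_f\|e'\|^2$.

Each epoch therefore halves the expected suboptimality, up to a small additive error. The initial suboptimality is $2^{O(\Lambda)}$. By Markov's inequality, except with small probability, all transmitted numbers have magnitude $2^{O(\Lambda)}$ and $\Theta(\Lambda)$ epochs return the minimizer of (15) with small error.

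**Reusing the sample.** Apply Procedure A, with the same list $\mathcal I$, to every reference vector $c^{(t)}$. These vectors are independent of $\mathcal I$. By a union bound, all the outputs have small error with probability at least $0.99$.

Compute the next unrounded vector in step 2 from these outputs. It differs from its reference value by a small vector $e$. The next grid shift is independent of both vectors, so they are rounded differently with probability at most $\|e\|_1/\zeta$. With probability at least $0.98$, all outputs are accurate and no rounding differs. On this event, induction shows that the actual algorithm produces exactly the reference vectors $c^{(t)}$. Its output is then $\varepsilon$-optimal.

**Counting rounds.** By a Chernoff bound, with probability at least $0.99$ every machine owns $\tilde O(1+r/K)$ distinct indices of $\mathcal I$. The initial upload takes $\tilde O\big(1+r\min\{r,d\}/(Kd)\big)$ rounds. Each outer iteration takes $\tilde O(1+r/(Kd))$ rounds, since each $c_i$ is sent exactly as a grid index.

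One of the last four terms of (1) is at most $\bar\Phi$, and $r=\min\{n,\kappa/\bar\Phi^2\}$.

* If this term is $n/K$ or $(\kappa/K)^{1/3}$, then $r/K\le\bar\Phi$.
* If it is $n^2/(Kd)$ or $(\kappa^2/(Kd))^{1/5}$, then $r^2/(Kd)\le\bar\Phi$.

In either case the upload takes $\tilde O(\bar\Phi)$ rounds. Since $\bar\Phi\le d$, we also have $r\le Kd$. The $N$ outer iterations thus take $\tilde O(\sqrt\theta)=\tilde O(\bar\Phi)$ rounds. The protocol stops if it would exceed these budgets, and its total failure probability is below $1/3$. ∎
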